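# What Cross-Tail Estimation Measures When a Gaussian Process Overfits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-tail estimation (CTE) fits a tail to the test losses of each of many trained models and reports the largest shape parameter. It has been observed to report heavy tails for Gaussian processes that overfit, although each trained predictor is a bounded function. We determine what is being measured. We consider a Matérn process of smoothness $\nu>1$ that interpolates bounded noisy labels at $k$ random points of the $d$-dimensional torus, $d\ge2$.

For every $k\ge2$, the marginal squared loss has a Pareto tail with shape parameter $2/d$. One large training set reproduces this tail, including its constant, at exceedance probabilities much larger than $1/k$. Our main result is a sharp limit on the number of training sets over which CTE may maximize. Let $n$ be $k$ times the fraction of test losses above the threshold, with both $n$ and $k/n$ growing polynomially, and use $n^b$ independent training sets. If $\nu+d/2$ is not an integer, CTE is consistent for $b<2d+2\nu-1$, while for $b>2d+2\nu-1$ it returns at least $4+4\nu/d-o(1)$. If $\nu+d/2$ is an integer, it is consistent for every $b$.

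## 1 Introduction

The loss of a trained model has two sources of randomness, the training set and the test point. Fixing the training set gives a conditional loss distribution, and averaging over training sets gives the marginal one. Haxholli and Lorenzi (2023) study the shape parameter of the marginal tail, which governs the existence of moments. Under regularity conditions they identify it, when positive, with the largest conditional shape parameter. Their method, cross-tail estimation, therefore estimates a shape on each of $m$ training sets and returns the maximum. In their experiments with Gaussian processes, this maximum is markedly larger for models that overfit.

This observation raises a question. A Gaussian process with a stationary kernel predicts a bounded function. If the labels are bounded, so is every conditional loss, and no conditional distribution has a positive shape parameter. *What does CTE measure on such a model, and does it improve as more training sets are used?*

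We answer both parts for Matérn interpolation with $k$ training points in dimension $d$.

1. The heavy tail is real. The marginal squared loss has shape parameter $2/d$, whatever the training size, the length scale or the smoothness $\nu>1$ (Theorem 7).
2. CTE can find this value, although it is not the largest conditional shape. A typical conditional distribution follows the marginal one up to losses of order $k^{2/d}$, and ends there (Theorem 8).
3. Too many training sets destroy the estimate. When $\nu+d/2$ is not an integer, we find the exact polynomial order of $m$ at which this happens (Theorem 11). The error belongs to the trained models, so more test data does not remove it.

For example, when $d=2$ and $\nu=3/2$, the true shape is $1$. With $n$ as in the abstract, CTE converges to $1$ with $n^{6-\epsilon}$ training sets and returns at least $7-o(1)$ with $n^{6+\epsilon}$.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 develops the results, ending with Theorem 11. All proofs are in Appendix A.

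## 2 Related Work and Background

### 2.1 Cross-Tail Estimation

If $\bar F(w)=1-F(w)\sim cw^{-1/\xi}$ with $c,\xi>0$, then $F$ lies in the maximum domain of attraction $MDA(\xi)$, and $\xi$ is its shape parameter. Given $N$ losses $W_{(1)}\ge\dots\ge W_{(N)}$, the estimator of Pickands (1975) is

$$\log_2\frac{W_{(j)}-W_{(2j)}}{W_{(2j)}-W_{(4j)}}.\tag{1}$$

One *round* of CTE trains the model, computes (1) on each of $p$ groups of $N$ test losses, and averages the results to get $\hat\xi$. CTE returns the maximum $\hat\xi_{\rm CTE}$ over $m$ rounds. Haxholli and Lorenzi introduce the averaging because a maximum of noisy estimates is biased upwards.

### 2.2 Interpolation of Noisy Labels

Inconsistency of kernel and Sobolev interpolation in fixed dimension was proved by Rakhlin and Zhai (2019), Buchholz (2022) and Karhadkar et al. (2026). These results bound the average loss from below.

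Two works are closer to ours. Joshi, Vardi and Srebro (2024) show that univariate minimum-norm ReLU interpolants develop spikes because of close training points, and they determine which $L_p$ risks stay bounded. Close points drive our results too. Zhu and Lu (2026) prove two-sided polynomial tail bounds for the risk of ridgeless linear regression with independent entries. We know of no earlier result on the tail asymptotics of the pointwise loss of a kernel interpolant, or on the behaviour of tail estimators applied to it.

### 2.3 Analytic Tools

Lemma 3(a) is a sampling inequality in the style of Narcowich, Ward and Wendland (2005). Our proof of decay adapts the cutoff argument of Matveev, used by Hangelbroek, Narcowich and Ward (2010) for integer orders and quasi-uniform points. The algebraic decay rate in Lemma 5 is familiar from interpolation on a lattice (Buhmann, 1990). We also use the following result.

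**Theorem 1** (Ghosh, Salo and Uhlmann, 2020). *Let $0<\theta<1$ and $u\in H^r(\mathbb R^d)$ for some real $r$. If $u$ and $(-\Delta)^\theta u$ both vanish on a nonempty open set, then $u=0$.*

## 3 Setup and Problem Statement

### 3.1 Preamble

The following picture guides the proofs. Measure distance in units of the typical spacing of the inputs. Two inputs at distance $r$ with different labels force a slope of order $1/r$, and a smooth interpolant responds with a spike of height $1/r$. A fraction of order $t^{-d}$ of the inputs have a neighbour within $1/t$. This suggests the tail $t^{-d}$ for the prediction.

A rare training set contains one pair so close that the distant part of its spike exceeds almost everything else. On that training set, a tail estimator measures how one spike decays in space. The maximum in CTE selects such a training set as soon as one is drawn.

### 3.2 Problem Statement

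Let $d\ge2$, let $X$ be uniform on $\mathbb R^d/\mathbb Z^d$, and let $Y=f(X)+\varepsilon$. The function $f$ is continuous. The noise $\varepsilon$ is bounded, non-constant and independent of $X$. The training set $V$ consists of $k\ge2$ independent copies of $(X,Y)$.

Fix $\nu>1$ and an inverse length scale $\kappa>0$, and put

$$s=\nu+d/2,\qquad \sigma=d+2s=2d+2\nu,\qquad \gamma=2s-1>d+1.$$

The predictor $\hat h$ is the noise-free posterior mean for the periodic Matérn kernel $\sum_{\omega\in2\pi\mathbb Z^d}(\kappa^2+|\omega|^2)^{-s}e^{i\omega\cdot x}$. Equivalently, it is the interpolant of least norm in the associated Hilbert space. For an independent test point, let

$$W=(Y-\hat h(X))^2,\qquad \bar F_V(w)=\mathbb P(W>w\mid V),\qquad \bar F(w)=\mathbb E\bar F_V(w).$$

In CTE we keep $p$ fixed and give each round fresh data. We write $n=kj/N$.

### 3.3 The Rescaled Problem

Dilate the torus by $L=k^{1/d}$. The inputs become *nodes* $Z=\{z_1,\dots,z_k\}$ in a torus of volume $k$. Up to a constant factor, the inner product is

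$$\langle u,v\rangle=\int\Lambda u\,\Lambda v,\qquad \Lambda=(\mu^2-\Delta)^{s/2},\qquad\mu=\kappa/L,$$

with norm $\|\cdot\|$. Let $\mathcal V_S$ be the subspace of functions vanishing on $S$. We also allow $L=\infty$. Then the space is $\mathbb R^d$, $\mu=0$, and $\mathcal V_S$ is the completion of the compactly supported $H^s$ functions vanishing on $S$.

Three functions will be used.

- The Lagrange function $\ell_i$ has least norm subject to $\ell_i(z_l)=\delta_{il}$. Thus $\ell_i\perp\mathcal V_Z$ and $\hat h=\sum_iY_i\ell_i$.
- The posterior covariance $G_x\in\mathcal V_Z$ satisfies $\langle G_x,v\rangle=v(x)$ on $\mathcal V_Z$. We put $\tau(x)=\int G_x$.
- For a unit-rate Poisson process $\Pi$ on $\mathbb R^d$ and a unit vector $e$, the *spike* $g$ has least norm in $\mathcal V_{\Pi\cup\{0\}}$ subject to $\partial_eg(0)=-1$.

Their local versions $\ell_i^R$, $G_x^R$, $g^R$ solve the same problems among functions supported in the closed ball of radius $2R$ about $z_i$, $x$, $0$ respectively. Each local version depends only on the nodes in its ball.

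Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. For $1\le R\le L/100$ put $\chi_R^z=\chi((\cdot-z)/R)$ and $\eta_R^z=1-\chi_R^z$. We write $[x]=1+|x|$, and $v_d$ for the volume of the unit ball. The constants $c,C>0$ do not depend on $k$ and may change between occurrences.

## 4 Theoretical Results

### 4.1 The influence of one training point

Random nodes have both holes and clusters. We treat holes first.

**Definition 2.** The *hole parameter* of $S$ at $z$ is

$$H(z,S)=1+\sup_x\ \min\{\operatorname{dist}(x,S),L\}\,[x-z]^{-1/(3s)}.$$

A function $u\in\mathcal V_S$ has *source* $z$ if it is orthogonal to every $v\in\mathcal V_S$ that vanishes on $B(z,1)$.

The functions $\ell_i$, $G_x$, $g$ have sources $z_i$, $x$, $0$, with $S=Z\setminus\{z_i\}$, $Z$, $\Pi\cup\{0\}$ respectively. We write $H_i=H(z_i,Z\setminus\{z_i\})$.

**Lemma 3.** *Let $H=H(z,S)<\infty$.*

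*(a) For $v\in\mathcal V_S$ and $r\ge1$,*
$$\|v\|_{L^2(B(z,r))}+\sup_{B(z,r)}|v|\le CH^Cr^{1/3}\|v\|.$$

*(b) If $u$ has source $z$, then*
$$\|\eta_R^zu\|\le CH^CR^{-2s+2/3}\|u\|,\qquad |u(x)|\le CH^C[x-z]^{-\gamma}\|u\|.$$
*If $s$ is an integer, $\gamma$ may be replaced by any larger number, on which $C$ then depends.*

*(c) If $u$ is one of the three functions above, then*
$$|u(y)-u^R(y)|\le CH^C\max\{R,|y-z|\}^{-\gamma}\|u\|.$$

Clusters affect the norm of $\ell_i$. The next lemma shows that only the nearest neighbour matters at leading order. Let $J=\lceil\nu\rceil$, $\beta=1/(2d)$, and

$$D(z,e,S)=\prod_{y\in S,\ |y-z|<1/4}|y-z|^{-1+\beta/J}\,\big(\sin\angle(y-z,e)\big)^{-\beta}.$$

Let $z_l$ be the node nearest to $z_i$, lying in direction $e_i$. Define

$$r_i=\min\{|z_l-z_i|,1/4\},\qquad A_i=D(z_i,e_i,Z\setminus\{z_i,z_l\})/r_i.$$

**Lemma 4.** *We have $\|\ell_i\|\le C\min\{A_i,r_i^{-\nu}\}$. There is $q>d$ such that $\mathbb ED(z,e,S)^q\le C$ when $S$ consists of at most $k$ independent uniform nodes. Consequently $\mathbb P(A_i>t\mid z_i)\le Ct^{-d}$.*

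We also need the exact influence of a node on distant points. Let $\mathcal K$ be the convolution kernel of $\Lambda^2$ away from the origin.

**Lemma 5.** *If $|x-z_i|\ge100\sqrt d$ and $H=\max\{H_i,H(x,Z)\}$, then*

$$\Big|\ell_i(x)+\mathcal K(x-z_i)\,\tau(x)\int\ell_i\Big|\le CH^C\|\ell_i\|\,|x-z_i|^{-\sigma-2/3}.$$

For non-integer $s$, the factors in this expansion do not degenerate.

**Lemma 6.** *(a) For $k$ large and $k-2$ independent uniform nodes, $\mathbb P(|\tau(x)|>c)\ge c$. (b) If $s$ is not an integer, then $\mathbb P(\int g\ne0)>0$.*

### 4.2 Tails of the marginal and conditional distributions

Let $\varepsilon_1,\varepsilon_2$ be independent copies of the noise, and put

$$c_\infty=\frac{v_d}{2}\ \mathbb E|\varepsilon_1-\varepsilon_2|^d\ \ \mathbb E\int_{\mathbb R^d}|g|^d.$$

This constant depends on neither $f$ nor $\kappa$.

**Theorem 7.** *For every $k\ge2$ there is $c_k\in(0,\infty)$ such that $\bar F(w)\sim c_kw^{-d/2}$. In particular $F\in MDA(2/d)$. Moreover $0<c_\infty<\infty$, and $w^{d/2}\bar F(w)\to c_\infty$ as $k$ and $w$ tend to infinity at arbitrary rates.*

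Every $F_V$ has bounded support, so the marginal shape is not the maximum of the conditional shapes. It is nevertheless visible in a single conditional distribution.

**Theorem 8.** *Let $k,w\to\infty$.*

*(a) If $w=o(k^{2/d})$, then $w^{d/2}\bar F_V(w)\to c_\infty$ in $L^1$.*

*(b) If $w/k^{2/d}\to\infty$, then $\mathbb P(\bar F_V(w)=0)\to1$.*

**Corollary 9.** *Fix $m$. If $j\to\infty$, $j/N\to0$ and $n\to\infty$, then $\hat\xi_{\rm CTE}\to2/d$ in probability.*

### 4.3 How many training sets CTE may use

To let $m$ grow, we must find the probability that one round fails. We say that an event is *negligible* if its probability is $O(k^{-A})$ for every $A$.

**Lemma 10.** *Take $k$ or $k-2$ independent uniform nodes. Let $\Phi(x)\in[0,B]$ depend only on $x$ and on the labelled nodes within distance $R$ of $x$. Suppose $B,R\ge1$, $n\le k$, $BR^d\le Cnk^{-\delta}$ for some $\delta>0$, and $\mathbb E\int\Phi=O(n)$. Then for every $\epsilon>0$, the event $|\int\Phi-\mathbb E\int\Phi|>\epsilon n$ is negligible.*

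**Theorem 11.** *Suppose $j/N=k^{-a+o(1)}$ with $0<a<1$, and $j/\log k\to\infty$. Let $m=\lceil n^b\rceil$ with $b>0$, and let $\epsilon>0$.*

*(a) If $\nu+d/2$ is not an integer, the estimate from one round satisfies*

$$\mathbb P\Big(\Big|\hat\xi-\frac2d\Big|>\epsilon\Big)\le n^{-(2d+2\nu-1)+o(1)},\qquad \mathbb P\Big(\hat\xi>4+\frac{4\nu}d-\epsilon\Big)\ge n^{-(2d+2\nu-1)-o(1)}.$$

*Hence $\hat\xi_{\rm CTE}\to2/d$ in probability if $b<2d+2\nu-1$. If $b>2d+2\nu-1$, then $\mathbb P(\hat\xi_{\rm CTE}>4+4\nu/d-\epsilon)\to1$.*

*(b) If $\nu+d/2$ is an integer, the event $|\hat\xi-2/d|>\epsilon$ is negligible. Hence $\hat\xi_{\rm CTE}\to2/d$ in probability for every $b$.*

The two cases differ because $\Lambda^2$ is a differential operator exactly when $s$ is an integer. The consistency statements use only a union bound over rounds, so they also hold when the rounds are random splits of one dataset.

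## 5 Conclusion

For Matérn interpolation, overfitting produces a marginal loss tail of shape $2/d$ out of bounded conditional losses. CTE recovers this shape when the threshold leaves a fraction of the losses that is small but much larger than $1/k$, and when the number of rounds is not too large. For non-integer $\nu+d/2$, the admissible number of rounds is $n^{2d+2\nu-1+o(1)}$.

Our model idealizes the experiment of Haxholli and Lorenzi, whose inputs are windows of a time series, and we do not claim to reproduce their numerical values. We have not treated $d=1$, $\nu\le1$, domains with boundary, or the critical value of $b$.

## Appendix A: Proofs

We use three standard facts. Their constants are uniform in $L$.

**(F1)** We have $\|v\|^2\asymp\mu^{2s}\|v\|_2^2+|v|_s^2$, where $|\cdot|_s$ is the Sobolev–Slobodeckij seminorm. The squared seminorms on disjoint cubes sum to at most $|v|_s^2$. On a cube $Q$ of side $h$ there is a polynomial $P$ of degree less than $s$ with $\sup_Q|v-P|\le Ch^\nu|v|_{s,Q}$ (Dupont and Scott, 1980, with Sobolev embedding). Since $\nu>1$, $H^s$ embeds locally in a Hölder space of order greater than $1$.

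**(F2)** On $\mathbb R^d\setminus\{0\}$, the kernel of $(\mu^2-\Delta)^{\theta/2}$, $\theta>0$, is a multiple of $(\mu/|x|)^{(d+\theta)/2}K_{(d+\theta)/2}(\mu|x|)$, where $K$ is the modified Bessel function. The multiple vanishes exactly when $\theta$ is an even integer. After periodization the kernel is $O(|x|^{-d-\theta})$ and its gradient is $O(|x|^{-d-\theta-1})$. Also $\mathcal K(x)=(c_*+o(1))|x|^{-\sigma}$ as $|x|/L\to0$, with $c_*\ne0$ if $s$ is not an integer.

**(F3)** If $S$ contains $\Pi$, or at least $k-3$ independent uniform nodes, then every moment of $H(z,S)$ is bounded. Indeed, for $k\ge4$ and large $u$, a union bound over a unit net gives $\mathbb P(H>u)\le\sum_x\exp(-cu^d[x-z]^{d/(3s)})$. For smaller $k$, use $H\le1+L$.

### Proof of Lemma 3

For $L=\infty$, the estimates on $\mathcal V_S$ below are proved for compactly supported functions and extend by continuity.

**(a)** Suppose the zeros of $v$ are $\epsilon_0h$-dense in a cube $Q$ of side $h$, where $\epsilon_0=\epsilon_0(d,s)$ is small. By Markov's inequality for polynomials, the polynomial in (F1) is bounded on $Q$ by twice its largest modulus at these zeros. Hence $\sup_Q|v|\le Ch^\nu|v|_{s,Q}$.

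Take $h=C_1H^2r^{1/(3s)}$ with $C_1$ large. If $h\le L/4$, tile the space by cubes of side between $h$ and $2h$. On cubes meeting $B(z,r)$, the distance to $S$ is at most $H(1+r+2\sqrt d\,h)^{1/(3s)}$, which is an arbitrarily small multiple of $h$. Applying the cube estimate and summing squares bounds both terms in (a) by $Ch^s\|v\|$.

If $h>L/4$, use $\|v\|_2\le\mu^{-s}\|v\|\le Ch^s\|v\|$ and Sobolev embedding.

**(b)** We omit the superscript $z$ and centre all balls at $z$. Multiplication by $\chi$ is bounded from $H^s(B(0,3))$ to $H^s(\mathbb R^d)$. Scaling and (a) therefore give, for $v\in\mathcal V_S$ and $1\le R\le L/20$,

$$\|\chi_Rv\|\le C\big(\|v\|+R^{-s}\|v\|_{L^2(B_{3R})}\big)\le CH^C\|v\|.\tag{2}$$

Let $E=\Lambda\chi_R-\chi_R\Lambda$. We claim that

$$\|Ev\|_2\le CH^CR^{-1/2}\|v\|\qquad(v\in\mathcal V_S).\tag{3}$$

The symbol $\lambda$ of $\Lambda$ satisfies $|\lambda(\omega+\zeta)-\lambda(\omega)|\le C(|\zeta|\lambda(\omega)^{1-1/s}+|\zeta|^s)$. Young's and Hölder's inequalities on the Fourier side give

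$$\|Ew\|_2\le C\big(R^{-1}\|w\|_2^{1/s}\|w\|^{1-1/s}+R^{-s}\|w\|_2\big).$$

For $w=\chi_{4R}v$, this is bounded as in (3), by (a) and (2). For $w=\eta_{4R}v$ we have $Ew=-\chi_R\Lambda w$, and the supports are separated. By (F2) and (a), summing over dyadic $r\ge R$,

$$\|Ew\|_2\le CR^{d/2}\sum_r r^{-d/2-s}\|v\|_{L^2(B_{2r})}\le CH^CR^{-s+1/3}\|v\|.$$

This proves (3). It follows that, for $v,v'\in\mathcal V_S$,

$$|\langle\eta_Rv,v'\rangle-\langle v,\eta_Rv'\rangle|\le CH^CR^{-1/2}\|v\|\|v'\|.\tag{4}$$

Put $\mathcal E(R)=\|\eta_Ru\|$, and let $R\ge4$. Apply (4) with $v=\eta_{R/4}u$ and $v'=\eta_Ru$. Since $\langle u,\eta_R^2u\rangle=0$,

$$\mathcal E(R)^2\le CH^CR^{-1/2}\mathcal E(R/4)\mathcal E(R)+|\langle\chi_{R/4}u,\eta_R^2u\rangle|.$$

The functions in the last term have separated supports. By (F2) and (a), that term is at most

$$C\|u\|_{L^1(B_R)}\sum_r r^{-\sigma+d/2}\|\eta_Ru\|_{L^2(B_{2r})}\le CH^CR^{-2s+2/3}\|u\|\,\mathcal E(R).$$

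Therefore

$$\mathcal E(R)\le CH^C\big(R^{-1/2}\mathcal E(R/4)+R^{-2s+2/3}\|u\|\big).$$

Iterate $\lceil4s\rceil$ times and finish with (2), which also covers bounded $R$. This gives the first bound. If $s$ is an integer, the separated term vanishes, and further iteration gives any power of $R$.

For the pointwise bound take $R=|x-z|/(100\sqrt d)$. Apply (a) to $\eta_Ru$ if $R\ge1$, and to $u$ otherwise.

**(c)** By Pythagoras, $u^R$ is the admissible function closest to $u$. Since $\chi_Ru$ is admissible, $\|u-u^R\|\le\mathcal E(R)$. Use (a) inside $B_{2R}$ and (b) outside. ∎

### Proof of Lemma 4

The competitor $\chi(2(\cdot-z_i)/r_i)$ gives $\|\ell_i\|\le Cr_i^{-\nu}$. This settles the case $r_i=1/4$.

Otherwise let $y_0,y_1,\dots$ be the other nodes in $B(z_i,1/4)$, at increasing distances $\rho_0=r_i,\rho_1,\dots$. Let $\rho=\rho_{J+1}$ if that node exists, and $\rho=1/4$ if not. For each $y_l$ with $l\le J$, take an affine function equal to $1$ at $z_i$ and $0$ at $y_l$, with slope $1/\rho_l$. The product of these functions with $\chi(2(\cdot-z_i)/\rho)$ is a competitor for $\ell_i$.

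If $y_1$ exists, let $\theta=\angle(y_0-z_i,y_1-z_i)$. We may replace the first two factors by one affine function vanishing at both $y_0$ and $y_1$. Its slope is

$$\frac{|y_0-y_1|}{\rho_0\rho_1\sin\theta}\le\frac2{\rho_0\sin\theta}.$$

All slopes are at least $1/\rho$. By scaling, a competitor with $l$ factors has norm at most $C\rho^{l-\nu}$ times the product of their slopes. In both constructions, either $l\ge J\ge\nu$ or $\rho=1/4$. Hence $\|\ell_i\|\le C/r_i$ if $y_1$ does not exist, and otherwise

$$r_i\|\ell_i\|\le C\min\Big\{\frac1{\rho_1},\frac1{\sin\theta}\Big\}\prod_{2\le l\le J}\rho_l^{-1}\le C(\sin\theta)^{-\beta}\prod_{1\le l\le J}\rho_l^{-1+\beta/J}.$$

The products run over the nodes that exist. The second step uses $\min\{x,y\}\le x^{1-\beta}y^\beta$ and $\rho_1\le\rho_l<1$. Every factor of $D$ is at least $1$, so $\|\ell_i\|\le CA_i$.

By independence,

$$\mathbb ED^q\le\exp\int_{B(0,1/4)}|y|^{-q(1-\beta/J)}(\sin\angle(y,e))^{-q\beta}\,dy.$$

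This is finite if $q(1-\beta/J)<d$ and $q\beta<d-1$. Since $d\ge2$, both conditions hold for some $q>d$. Finally, for $t>4$, a union bound over the nearest neighbour gives

$$\mathbb P(A_i>t\mid z_i)\le C\int_0^{1/4}r^{d-1}\min\{1,(tr)^{-q}\}\,dr\le Ct^{-d}.\qquad∎$$

### Proof of Lemma 5

Write $u=\ell_i$, $z=z_i$ and $G=G_x$. Use cutoffs of radius $R=|x-z|/(100\sqrt d)$. The functions $\eta^zu$, $G$ and $\eta^xG$ lie in $\mathcal V_Z$, and $u\perp\mathcal V_Z$. Hence

$$u(x)=\langle\eta^zu,G\rangle=-\langle\chi^zu,G\rangle=-\langle\chi^zu,\chi^xG\rangle+\langle\eta^zu,\eta^xG\rangle.$$

Lemma 3(a) gives $\|G\|\le CH^C$. By Lemma 3(b), the last term is at most $CH^C\|u\|R^{-4s+4/3}$, and $4s-4/3>\sigma+2/3$.

The other inner product equals

$$\iint\mathcal K(y'-y)\,(\chi^zu)(y)\,(\chi^xG)(y')\,dy\,dy'.$$

Replace $\mathcal K(y'-y)$ by $\mathcal K(x-z)$, and then remove the cutoffs. By (F2), Lemma 3(b) and $\gamma>d+1$, each step costs at most $CH^C\|u\|R^{-\sigma-1}$. ∎

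### Proof of Lemma 6

By Lemma 3, $|\tau(x)|\le\|G_x\|_1\le CH(x,Z)^C$. The function $\tau$ is continuous, by norm continuity of $x\mapsto G_x$ and dominated convergence.

Let $v$ be smooth, with compact support disjoint from $Z$. Then $v(x)=\int G_x(y)\Lambda^2v(y)\,dy$ and $G_x(y)=G_y(x)$. Integrating in $x$ gives

$$\int v=\int\tau\,\Lambda^2v.\tag{5}$$

Fubini's theorem applies almost surely, by (F2) and (F3).

**(a)** With probability at least $c$, the ball $B(0,1)$ contains no node. Apply (5) with $v=\chi(2\,\cdot)$ on this event. Stationarity gives $\mathbb E|\tau(x)|\ge c$. Since $\mathbb E\tau(x)^2\le C$, the Paley–Zygmund inequality proves the claim.

**(b)** Take $Z=\Pi\cup\{0\}$, and suppose that $\int g=0$ almost surely. By the Mecke formula, the same holds after adding a node $y$, for almost every $y$.

The function $g$ is a multiple of the representer of $v\mapsto\partial_ev(0)$. Adding $y$ therefore replaces it by a nonzero multiple of $g-g(y)G_y/G_y(y)$. Integrating shows that $g(y)\tau(y)=0$ for almost every $y$.

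By (5), $\tau$ is nonzero on some open ball disjoint from $Z$. Thus $g$ vanishes on this ball. So does $(-\Delta)^sg$, because $g$ is orthogonal to test functions supported away from $Z$. Lemma 3(b) gives $g\in H^s(\mathbb R^d)$. Theorem 1, applied to $\Delta^{\lfloor s\rfloor}g$, yields $\Delta^{\lfloor s\rfloor}g=0$ and hence $g=0$. This contradicts $\partial_eg(0)=-1$. ∎

### Proof of Theorems 7 and 8

Let $Q_V(t)=k^{-1}\operatorname{vol}\{x:|\hat h(x)|>t\}$. The labels are bounded, so

$$Q_V(\sqrt w+C)\le\bar F_V(w)\le Q_V(\sqrt w-C).\tag{6}$$

It suffices to study $Q_V$.

**Step 1: a large prediction comes from one close pair.** Let $I_i$ be the number of nodes within distance $1$ of $z_i$, including $z_i$. Put $B_i=I_iH_i^CA_i$. Grouping nodes into cells of diameter at most $1$ shows that $\sum_iI_i^{-1}[x-z_i]^{\nu-\gamma}\le C$, since $\gamma-\nu>d$. Lemmas 3 and 4 give

$$|\hat h(x)|\le C\max_iB_i[x-z_i]^{-\nu}.\tag{7}$$

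Removing the nearest neighbour of $z_i$ can only increase $H_i$, and lowers $I_i$ by at most one. Use a union bound over that neighbour, Lemma 4, (F3) and Hölder's inequality. After slightly decreasing $q>d$, we obtain, for Borel sets $U\subset(0,1/4)$,

$$\mathbb P(B_i>u,\ r_i\in U\mid z_i)\le C\int_Ur^{d-1}\min\{1,(ur)^{-q}\}\,dr.\tag{8}$$

Likewise $\mathbb P(B_i>u,\ r_i=1/4\mid z_i)\le Cu^{-q}$. Since $\int[y]^{-\nu d}dy<\infty$, it follows that

$$\mathbb EQ_V(t)\le Ct^{-d},\qquad\mathbb P(\sup|\hat h|>t)\le Ckt^{-d}.\tag{9}$$

The second bound proves Theorem 8(b).

Fix $M>2$. Call a pair $i<l$ *active* if $1/M<t|z_i-z_l|\le M$. Let $\mathcal N(x)$ count the active pairs with $|x-z_i|\le M$. By (7) and (8), with $\rho=tr$, for large $t$ we have

$$t^d\,\mathbb P(|\hat h(x)|>t,\ \mathcal N(x)=0)\le Ct^{d-q}+C\iint\rho^{d-1}\min\{1,(\rho[y]^\nu)^{-q}\}\,d\rho\,dy.$$

The integral is over the complement of $(1/M,M]\times B(0,M-1)$. The integral over the whole space is finite, so this one tends to zero as $M\to\infty$. Counting pairs of pairs also gives $\mathbb E\mathcal N(\mathcal N-1)\le C_Mt^{-2d}$. Thus, with

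$$T_M=\frac1k\sum_{i<l\text{ active}}\int_{|y|\le M}\mathbf 1\{|\hat h(z_i+y)|>t\}\,dy,$$

we have

$$\lim_{M\to\infty}\limsup_{t\to\infty}\sup_k\ t^d\,\mathbb E|Q_V(t)-T_M|=0.\tag{10}$$

**Step 2: the predictor near a close pair.** Let $\mathbb P^{r,e}$ be the law with $z_1$ uniform, $z_2=z_1+re$, and the remaining nodes $S$ independent and uniform. We place the origin at $z_1$. Then

$$t^d\,\mathbb ET_M=\frac{k-1}{2k}\int_{\mathbb S^{d-1}}\int_{1/M}^M\int_{|y|\le M}\mathbb P^{\rho/t,e}(|\hat h(y)|>t)\,\rho^{d-1}dy\,d\rho\,de.\tag{11}$$

Write

$$\hat h=(Y_1-Y_2)\ell_1+h',\qquad h'=Y_2(\ell_1+\ell_2)+\sum_{l\ge3}Y_l\ell_l.\tag{12}$$

We claim that $h'(y)$ is bounded in probability as $r\to0$, uniformly in $k,e,y$. The function $\ell_1+\ell_2\in\mathcal V_S$ has source $0$. Put $\rho_S=\min\{\operatorname{dist}(0,S),1/4\}$. When $r\le\rho_S/2$, a bump competitor bounds its norm by $C\rho_S^{-\nu}$, and Lemma 3 applies.

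For the sum, choose $\theta$ with $d/\gamma<\theta<\min\{1,d/\nu\}$. Then

$$\mathbb E^{r,e}\Big|\sum_{l\ge3}Y_l\ell_l(y)\Big|^\theta\le C\sum_{l\ge3}\mathbb E^{r,e}\big(H_l^Cr_l^{-\nu\theta}[y-z_l]^{-\gamma\theta}\big)\le C.$$

Here we use (F3) and Hölder's inequality. The condition $\nu\theta<d$ makes the inverse distances integrable, including those to $z_1$ and $z_2$. The condition $\gamma\theta>d$ makes the spatial sum converge. This proves the claim.

With probability tending to one, $z_2$ is the node nearest to $z_1$. By Lemma 4, $\|r\ell_1\|$ is therefore bounded in probability. Since $f$ is uniformly continuous,

$$r\hat h(y)=(\varepsilon_1-\varepsilon_2)\,r\ell_1(y)+o_P(1).\tag{13}$$

The event in (11) is $\{|r\hat h(y)|>\rho\}$. Suppose $r\hat h(y)$ is within $\delta$ of a variable $\zeta$ that does not depend on $\rho$. Then this event agrees with $\{|\zeta|>\rho\}$ unless $\rho$ lies in the interval of length $2\delta$ centred at $|\zeta|$. Hence approximations in probability may be substituted into $T_M$, at an $L^1$ cost of $o(t^{-d})$.

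**Step 3: fixed $k$.** The function $r\ell_1$ has least norm subject to

$$u|_S=0,\qquad u(0)=r,\qquad\frac{u(re)-u(0)}r=-1.\tag{14}$$

By (F1), these functionals converge in the dual norm as $r\to0$. Their limits are linearly independent. Thus $r\ell_1$ converges in norm to the minimizer $g_k\in\mathcal V_{S\cup\{0\}}$ with $\partial_eg_k(0)=-1$. Equations (10), (11) and (13) give

$$t^d\,\mathbb EQ_V(t)\to c_k=\frac{k-1}{2kd}\,\mathbb E|\varepsilon_1-\varepsilon_2|^d\int_{\mathbb S^{d-1}}\mathbb E\int|g_k(y)|^d\,dy\,de.$$

This constant is positive because $g_k\ne0$, and finite by (9).

**Step 4: growing $k$.** Fix $R$, and let $k\to\infty$ and $r\to0$. We may couple $S$ and $\Pi$ so that they agree in $B(0,3R)$ with probability tending to one.

On functions supported in $\bar B(0,2R)$, the ratio of the norms for $L$ and for $L=\infty$ tends to $1$ uniformly. Indeed, periodization changes the squared norm by $O_R(L^{-\sigma})\|u\|_2^2$, by (F2). The parameter $\mu$ changes it by $O(\mu^2)\|u\|_{H^s}^2$. On this space the $H^s$ norm and the homogeneous norm are equivalent.

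The argument of Step 3 now gives $r\ell_1^R-g^R\to0$ uniformly, in probability. Together with Lemma 3(c), this shows that

$$\sup|r\ell_1-g^R|+\int|r\ell_1-g^R|\to0\quad\text{in probability},\tag{15}$$

as first $k\to\infty$, $r\to0$, and then $R\to\infty$. Lemma 3(c) also gives $g^R\to g$ uniformly and in $L^1$.

Define $T_{M,R}$ by replacing the indicator in $T_M$ with

$$\mathbf 1\{|\varepsilon_i-\varepsilon_l|\,|g^R(y)|>t|z_i-z_l|\}.$$

Here $g^R$ is computed from the direction of $z_l-z_i$ and the other nodes, centred at $z_i$. By Step 2 and (15), $t^d\mathbb E|T_M-T_{M,R}|\to0$ as $k,t\to\infty$ and then $R\to\infty$. As in (11),

$$t^d\,\mathbb ET_{M,R}\to c_{M,R}=\frac{dv_d}2\int_{1/M}^M\int_{|y|\le M}\mathbb P\big(|\varepsilon_1-\varepsilon_2||g^R(y)|>\rho\big)\rho^{d-1}dy\,d\rho.$$

Letting $R\to\infty$ and then $M\to\infty$ turns $c_{M,R}$ into $c_\infty$. This constant is positive because $g\ne0$, and finite by (9) and (10). Theorem 7 follows.

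Finally, expand $t^{2d}\mathbb ET_{M,R}^2$ as a sum over two pairs. Identical pairs contribute $O(t^d/k)$, and pairs sharing one node contribute $O(1/k)$. Two disjoint active pairs are more than $6R$ apart with conditional probability tending to one. The configurations around them then converge in total variation to independent Poisson configurations. Disjoint pairs therefore contribute $c_{M,R}^2+o(1)$.

If $t^d=o(k)$, it follows that $t^dT_{M,R}\to c_{M,R}$ in $L^2$. With (6) and (10), this proves Theorem 8(a). ∎

### Proof of Corollary 9

We record a slightly more general statement for later use. Suppose that $t\to\infty$, where $t$ may depend on $V$, and that for some $\alpha>0$,

$$kQ_V(ut)/n\to u^{-\alpha}\qquad\text{for every }u>0.\tag{16}$$

Given $V$, the number of losses above $(ut)^2$ in one test group is binomial. By (6), its mean is $(u^{-\alpha}+o(1))j$. Hence $W_{(ij)}/t^2\to i^{-2/\alpha}$ for $i=1,2,4$, and $\hat\xi\to2/\alpha$.

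For a prescribed accuracy, (16) is needed only for finitely many $u$, and only within a fixed tolerance. By Chernoff's bound, the conditional probability of failure is then at most $Ce^{-cj}$.

Now choose $t$ with $c_\infty kt^{-d}=n$. Then $t\to\infty$ and $t^d=o(k)$, so the proof of Theorem 8(a) gives (16) in probability with $\alpha=d$. A union bound over the $m$ rounds finishes the proof. ∎

### Proof of Lemma 10

First replace the nodes by a Poisson process with the same expected size. Tile the torus by cubes of side comparable to $R$. Colour them with boundedly many colours, so that cubes of one colour are more than $2R$ apart. The integrals of $\Phi$ over these cubes are independent and bounded by $Cnk^{-\delta}$.

If the Poisson mean is $O(n)$, Bernstein's inequality bounds the probability of a deviation $\epsilon n$ by $C\exp(-ck^\delta)$. Conditioning on the total number of nodes multiplies this bound by $O(\sqrt k)$.

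It remains to compare the two means. A ball of radius $R$ has volume $O(k^{1-\delta})$. In both models, its node count is within $k^{1/2-\delta/4}$ of its mean outside a negligible event. In this range, Stirling's formula shows that the likelihood ratio of the two local configurations is $1+o(1)$ uniformly. The means of $\int\Phi$ thus differ by $o(n)$. ∎

### Proof of Theorem 11

Choose $t$ with $c_\infty kt^{-d}=n$, put $\alpha=d/\sigma<1$, and fix a small $\delta>0$. We write $\mathcal L$ for a power of $\log k$ that may change between occurrences.

Let $\Omega_0$ be the event that every ball of radius $\log k$ contains at least three nodes, and every ball of radius $2$ contains at most $\log k$. Since $d\ge2$, its complement is negligible, also under $\mathbb P^{r,e}$. On $\Omega_0$ the hole parameters are $O(\log k)$, and Lemmas 3–5 give

$$|\ell_i(x)|\le\mathcal LA_i[x-z_i]^{-\sigma}.\tag{17}$$

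**Upper bound.** Call a node *large* if $A_i>tk^\delta$. Split $\hat h=h_{\rm large}+h_{\rm small}$ accordingly, and put

$$\Xi=\sum_{i\text{ large}}(A_i/t)^\alpha.$$

Use (17), subadditivity of $x\mapsto x^\alpha$, and $\int[x]^{-d}dx\le C\log k$. On $\Omega_0$ they give

$$\operatorname{vol}\{|h_{\rm large}|>t/\log k\}\le\mathcal L\,\Xi.\tag{18}$$

By Lemma 4, $\mathbb E\Xi\le Cnk^{-\delta(d-\alpha)}\le Cnk^{-\delta}$.

Let $\Omega_1$ be the event that $(A_i/t)^\alpha\le nk^{-3\delta}$ for all $i$. Again by Lemma 4,

$$\mathbb P(\Omega_1^c)\le Ckt^{-d}(nk^{-3\delta})^{-\sigma}\le Cn^{1-\sigma}k^{3\delta\sigma}.\tag{19}$$

The variable $A_i$ depends only on the nodes within distance $1/4$ of $z_i$. We may thus apply Lemma 10 to

$$\Phi(x)=\min\Big\{nk^{-\delta},\ k^\delta\sum_{i\text{ large},\ |x-z_i|\le1}(A_i/t)^\alpha\Big\}.$$

On $\Omega_0\cap\Omega_1$ the truncation is inactive, and $\int\Phi=v_dk^\delta\Xi$. Outside a further negligible event we therefore have $\Xi=O(nk^{-\delta})$, and the volume in (18) is $o(n)$.

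Next put $R=k^{2\delta}$ and $h^R=\sum_{i\text{ not large}}Y_i\ell_i^R$. On $\Omega_0$, Lemma 3(c) gives

$$\sup|h_{\rm small}-h^R|\le\mathcal L\,tk^\delta R^{d-\gamma}\le\mathcal L\,tk^{-\delta}.\tag{20}$$

By (18), (20) and the bound on $\mathbb E\Xi$, the set $\{|\hat h-h^R|>2t/\log k\}$ has expected volume $o(n)$. Theorem 7 therefore gives

$$\mathbb E\operatorname{vol}\{|h^R|>ut\}=(u^{-d}+o(1))n.$$

The value $h^R(x)$ depends only on the labelled nodes within distance $2R+1$ of $x$. For small $\delta$, Lemma 10 applies to $\Phi=\mathbf 1\{|h^R|>ut\}$.

Combining these estimates, (16) holds with exponent $d$, within any fixed tolerance, outside $\Omega_1^c$ and a negligible event. The test-sample error $Ce^{-cj}$ is also negligible. Since $\delta$ is arbitrary, (19) gives

$$\mathbb P(|\hat\xi-2/d|>\epsilon)\le n^{1-\sigma+o(1)}.$$

If $s$ is an integer, Lemma 3(b) gives (17) with $\sigma$ replaced by any larger number. The same argument then proves the probability bound in (b). In both cases, consistency follows by a union bound over the rounds.

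**Lower bound.** Suppose that $s$ is not an integer, and put

$$r_*=\big(t\,n^{\sigma/d}k^\delta\big)^{-1}.$$

We work under $\mathbb P^{r,e}$ with $r\le r_*$. All estimates are uniform in such $r$ and in $e$. Define

$$\Theta=\Big|c_*(Y_1-Y_2)\int\ell_1\Big|.$$

By (15), $r\int\ell_1$ converges in distribution to $\int g$. The noise is independent of the nodes. Lemma 6(b) thus gives $c_0>0$ such that, for large $k$, the event

$$\Omega_2=\Omega_0\cap\{\Theta\ge c_0/r\}\cap\{\|\ell_1\|\le(\log k)/r\}$$

has probability at least $c_0$.

Now take $R=n^{1/(2d)}$. Let $T(x)=\min\{|\int G_x^R|,\mathcal L\}$, where $G_x^R$ is computed from the $k-2$ independent nodes and the power in $\mathcal L$ is sufficiently large. The field $T$ is stationary and depends only on nodes within distance $2R$. By Lemma 3(c), on $\Omega_0$ we have

$$T(x)=|\tau(x)|+O(\mathcal L/R)\qquad(|x|>3R).$$

Lemmas 3 and 6(a), with (F3), give $c\le\mathbb ET(x)^\alpha\le C$. Define $y_k$ by $v_d\,\mathbb ET(x)^\alpha\,y_k^{-\alpha}=n$. Then $y_k\asymp n^{-\sigma/d}$.

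Use Lemma 5 and (F2), noting that $n^{1/d}\mathcal L/L\to0$. On $\Omega_2$, uniformly for $3R<|x|\le n^{1/d}\mathcal L$,

$$\frac{|(Y_1-Y_2)\ell_1(x)|}\Theta=|x|^{-\sigma}\big((1+o(1))T(x)+o(1)\big).\tag{21}$$

At larger distances the left side is $o(y_k)$, if the power of the logarithm defining the range is large enough. The ball $|x|\le3R$ has volume $o(n)$.

For fixed $u,\epsilon'>0$, the sets $\{x:|x|^{-\sigma}(T(x)\pm\epsilon')>uy_k\}$ have expected volume

$$v_d\,\mathbb E(T(x)\pm\epsilon')_+^\alpha\,(uy_k)^{-\alpha}=\big(1+O(\epsilon'^{\,\alpha})\big)u^{-\alpha}n.$$

Lemma 10 applies to their indicators. Let $\epsilon'\to0$ and use (21). On $\Omega_2$ we obtain

$$\operatorname{vol}\{|(Y_1-Y_2)\ell_1|>u\Theta y_k\}=(u^{-\alpha}+o_P(1))n,\qquad\Theta y_k\ge c\,tk^\delta.\tag{22}$$

It remains to control the remainder $h'$ in (12). As in Step 2, the norms of $\ell_1+\ell_2$ and of the $\ell_l$ with $l\ge3$ and $|z_l|\le1$ have a sum that is bounded in probability. For the other nodes, $A_l$ is unaffected by $z_1$ and $z_2$. As in (7), on $\Omega_0$,

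$$|h'(x)|\le\mathcal L\Big(O_P(1)+\max_{|z_l|>1}A_l[x-z_l]^{-\nu}\Big).$$

By Lemma 4, the maximum exceeds $tk^{\delta/2}$ on a set of expected volume at most $Cnk^{-d\delta/2}$. Thus, on $\Omega_2$, we have $h'=o_P(\Theta y_k)$ outside a set of volume $o_P(n)$, and (22) holds with $\hat h$ in place of $(Y_1-Y_2)\ell_1$.

This is (16) at the level $\Theta y_k$, with $2/\alpha=4+4\nu/d$. The event $O=\{\hat\xi>4+4\nu/d-\epsilon\}$ therefore satisfies $\mathbb P^{r,e}(O)\ge c_0/2$ for large $k$.

Let $\mathcal N_*$ count the pairs of nodes at distance at most $r_*$. Its mean is

$$\lambda_*\asymp kr_*^d\asymp n^{1-\sigma}k^{-d\delta}\to0.$$

On the torus the events defining these pairs are pairwise independent, so $\mathbb E\mathcal N_*(\mathcal N_*-1)\le\lambda_*^2$. By exchangeability,

$$\mathbb P(O)\ge\mathbb E[\mathcal N_*\mathbf 1_O]-\mathbb E\mathcal N_*(\mathcal N_*-1)\ge\frac{c_0}2\lambda_*-\lambda_*^2.$$

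Since $\delta$ is arbitrary, $\mathbb P(O)\ge n^{1-\sigma-o(1)}$. If $b>\sigma-1$, then $m\,\mathbb P(O)\to\infty$. By independence, $O$ then occurs in some round with probability tending to one. ∎
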